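# Computing the s/c-Metric of Causal Graphs: An Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The s/c-metric of Wahl and Runge compares two causal graphs on all of their separation statements. On $N$ nodes, evaluating it up to order $K$ by enumeration takes on the order of $N^{K+2}$ separation checks, and uniform sampling can need as many. We show that $K$ can be removed from the exponent of $N$. For any two maximal ancestral graphs (MAGs), the metric up to order $K$ can be estimated with relative error $\varepsilon$ in time $2^{O(K\log K)}N^{O(1)}\varepsilon^{-2}$. The reason is structural: every disagreement between two MAGs can be traced to a vertex cut for a pair of nodes whose ancestor separator fails. We complement the algorithm with lower bounds that hold for graphs differing in one edge. Exact evaluation is #P-hard, and #W[1]-hard in $K$. Under Gap-ETH, approximation requires time exponential in $K$. The full metric on MAGs is NP-hard to approximate within $2^{(1/2-\varepsilon)N}$, essentially the factor achieved by testing Markov equivalence alone.

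## 1 INTRODUCTION

A causal discovery method that relies on conditional independence estimates the separation statements of an unknown graph. It is therefore natural to score its output by the proportion of these statements that it gets wrong (Hyttinen et al., 2014). Wahl and Runge (2024) formalized this score as the *s/c-metric*, a metric on Markov equivalence classes.

Because the number of statements is exponential, Wahl and Runge offer three ways to reduce the cost. One can bound the size of the conditioning set, sample statements at random, or use a *separation distance* (SD), which checks one separator per pair of nodes. None of these gives the value of the metric to relative accuracy at a cost that scales. A bound $K$ on the size still leaves on the order of $N^{K+2}$ statements. Sampling controls only the additive error. An SD is fast, but its agreement with the value of the s/c-metric has been studied only empirically. This leaves open whether the metric is inherently hard to evaluate or merely lacks a good algorithm.

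**Contributions** We answer this question for both the truncated and the full metric.

- **Structure.** We identify the inclusion-minimal conditioning sets on which two MAGs disagree (Theorem 4.1). It follows that the truncated metric is a weighted ancestor-SD, up to a factor $2^{O(K)}N^{O(1)}$.
- **An approximation scheme.** We estimate the truncated metric to any relative accuracy in time $2^{O(K\log K)}N^{O(1)}$, with no sparsity assumption (Theorem 4.4). This is polynomial for all $K=O(\log N/\log\log N)$, whereas enumeration is polynomial only for constant $K$.
- **Lower bounds.** Under standard hypotheses, the scheme cannot be made exact, and its dependence on $K$ is optimal up to the logarithm in the exponent. For the full metric on MAGs, we determine the exponential rate of the best polynomial-time approximation factor (Theorems 5.1–5.3).

Related work is discussed in Appendix A. All proofs are in Appendices B and C.

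## 2 NOTATION

Graphs $\mathcal G,\mathcal H$ are MAGs with directed and bidirected edges on a common set $\mathcal V$ of $N$ nodes. Directed acyclic graphs (DAGs) are a special case, and an equivalence class can be replaced by any of its members. We write $X\bowtie_{\mathcal H}Y\mid S$ if $S\subseteq\mathcal V\setminus\{X,Y\}$ $m$-separates $X$ and $Y$ in $\mathcal H$. We then call $S$ a *separator* of $(X,Y)$.

The set $\mathrm{an}_{\mathcal H}(\cdot)$ consists of the listed nodes and all their ancestors. For $D\subseteq\mathcal V$, the *moralized graph* $\mathcal H_D^m$ is the undirected graph on $D$ that joins two nodes if some path between them inside $D$ has only colliders in its interior. If $D'\subseteq D$, then $\mathcal H_{D'}^m$ is a subgraph of $\mathcal H_D^m$.

A *walk* may repeat nodes and edges. It is *$S$-open* if its endpoints lie outside $S$ and an interior occurrence of a node is a collider exactly when that node is in $S$. We use two standard criteria; see Richardson and Spirtes (2002, Theorem 3.18) and van der Zander et al. (2019, Section 2.1).

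- **(M)** $X\bowtie_{\mathcal H}Y\mid S$ if and only if $S$ meets every path from $X$ to $Y$ in $\mathcal H_D^m$, where $D=\mathrm{an}_{\mathcal H}(X,Y,S)$.
- **(W)** $X\bowtie_{\mathcal H}Y\mid S$ if and only if $\mathcal H$ has no $S$-open walk from $X$ to $Y$.

An *approximation of $d$ within a factor $\rho$* is a number in $[d/\rho,\rho d]$. The *Gap Exponential Time Hypothesis* (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts the following for some $c,\gamma>0$. No randomized algorithm running in time $O(2^{cm})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\gamma m$ clauses. We set $0^0=1$.

## 3 EXISTING DISTANCE MEASURES

**The s/c-Metric** For $S\subseteq\mathcal V$, let $g(S)$ count the unordered pairs of nodes outside $S$ that $S$ separates in exactly one of $\mathcal G$ and $\mathcal H$. We call $S$ *distinguishing* if $g(S)>0$. For $0\le K\le N-2$, put

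$$
w_k=\binom{N-2}{k}^{-1},\qquad Z_K=\sum_{|S|\le K}w_{|S|}\,g(S).
$$

The s/c-metric up to order $K$ is

$$
d^{\le K}_{s/c}(\mathcal G,\mathcal H)=\frac{Z_K}{(K+1)\binom N2}.
$$

The *full* metric $d_{s/c}$ is the case $K=N-2$. If it is non-zero, it lies in $[2^{-N}N^{-3},1]$.

**The Ancestor-SD** Call a pair $\{X,Y\}$ *$\mathcal H$-critical* if $\mathrm{an}_{\mathcal H}(X,Y)\setminus\{X,Y\}$ separates it in $\mathcal H$ but not in $\mathcal G$. The ancestor-SD is the normalized number of these pairs. Wahl and Runge define it for DAGs, and we use the same definition for MAGs. Exchanging the graphs defines *$\mathcal G$-critical* pairs. A *critical pair* is a pair of either kind, recorded together with its graph. There are at most $N^2$ of them, and they can be listed in polynomial time.

**Example 1** Let $\mathcal H$ consist of $K$ paths $X\to m_i\to Y$ and $N-2-K$ common children of $X$ and $Y$. Obtain $\mathcal G$ by adding $X\to Y$. The graphs disagree on exactly one statement, namely whether $\{m_1,\dots,m_K\}$ separates $X$ and $Y$ (see Lemma B.2). For fixed $K$, uniform sampling needs $\Omega(N^{K+2})$ draws to find it. The ancestor-SD finds it at once, but penalizes one pair whatever $K$ is. As $K$ varies, the full s/c-metric ranges from order $N^{-3}$ down to $2^{-N+O(\log N)}$.

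## 4 APPROXIMATING THE S/C-METRIC

**Distinguishing Sets** A *cut* of an $\mathcal H$-critical pair $\{X,Y\}$ is a separator of that pair in $\mathcal H$ that is contained in $D=\mathrm{an}_{\mathcal H}(X,Y)$. By (M), these are the ordinary vertex cuts between $X$ and $Y$ in the single undirected graph $\mathcal H_D^m$. Cuts of $\mathcal G$-critical pairs are defined in the same way in $\mathcal G$.

**Theorem 4.1.** *For any two MAGs $\mathcal G,\mathcal H$:*

1. *every cut of a critical pair is distinguishing;*
2. *every distinguishing set contains a cut of a critical pair.*

Thus one failed check certifies a disagreement on each of possibly exponentially many cuts. The disagreement need not concern the critical pair itself. The theorem also tells us how to weight the ancestor-SD so that it tracks the s/c-metric.

**Corollary 4.2.** *Let $\omega_K$ be the sum of $w_{|T|}$ over all critical pairs and all their cuts $T$ with $|T|\le K$. Put $\theta_K=(K+2)^2\,2^K$. Then*

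$$
N^{-2}\,\omega_K\le Z_K\le\theta_KN^2\,\omega_K .
$$

*The least $K$ with $d^{\le K}_{s/c}>0$ is the minimum size of a cut of a critical pair, and can be found in polynomial time.*

**Sampling Small Cuts** A critical pair can have $N^{\Omega(K)}$ cuts of size $K$, so we need to sample cuts without listing them. A *cut instance* $U$ is an undirected graph whose nodes are partitioned into terminal sets $A,B$ and a set $W$ of *free* nodes. A *cut* of $U$ is a set $T\subseteq W$ that meets every path from $A$ to $B$. It is *minimal* if no proper subset is a cut.

**Lemma 4.3.** *Let $U$ be a cut instance with at most $N$ nodes, and let $k\le K$. In time $2^{O(K\log K)}N^{O(1)}$ one can build a circuit of additions and multiplications, with constants $0$ and $1$, that computes a polynomial*

$$
\Phi_k(U)=\sum_{T\subseteq W,\ |T|=k}c(T)\prod_{v\in T}x_v
$$

*whose coefficients satisfy:*

1. *$c(T)=0$ if $T$ is not a cut;*
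2. *$c(T)\ge1$ if $T$ is a minimal cut;*
3. *$c(T)\le k^{2k}$.*

We draw a monomial from such a circuit, add random nodes to it, and correct for the resulting bias. This gives our main algorithmic result.

**Theorem 4.4.** *There is a randomized algorithm that, given MAGs $\mathcal G,\mathcal H$, an order $K$ and $\varepsilon\in(0,1)$, runs in time $2^{O(K\log K)}N^{O(1)}\varepsilon^{-2}$ and returns $\hat d$ such that, with probability at least $3/4$,*

$$
\big|\hat d-d^{\le K}_{s/c}(\mathcal G,\mathcal H)\big|\le\varepsilon\,d^{\le K}_{s/c}(\mathcal G,\mathcal H).
$$

*The exponent of $N$ is an absolute constant.*

## 5 HARDNESS RESULTS

The three theorems of this section hold even if $\mathcal G$ is obtained from $\mathcal H$ by adding one directed edge.

**Theorem 5.1.** *There is $c>0$ such that approximating $d_{s/c}$ on DAGs within a factor $2^{cN}$ is NP-hard. Under Gap-ETH it requires time $2^{\Omega(N)}$.*

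Taking $K=N-2$ shows that, under Gap-ETH, the factor $2^{O(K\log K)}$ in Theorem 4.4 cannot be improved to $2^{o(K)}$. The theorem also limits improvements on uniform sampling, which gives a constant-factor approximation from $O(1/d_{s/c})$ draws. Since $1/d_{s/c}\le2^NN^3$, Gap-ETH excludes running time $(1/d_{s/c})^{o(1)}N^{O(1)}$.

With bidirected edges, the hardness spans almost the entire range of the metric.

**Theorem 5.2.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish pairs of MAGs with $d_{s/c}\ge2^{-\varepsilon N}$ from pairs with $d_{s/c}\le2^{-(1-\varepsilon)N}$. Consequently, for every such $\varepsilon$, approximating $d_{s/c}$ within $2^{(1/2-\varepsilon)N}$ is NP-hard.*

The constant $1/2$ is optimal. Returning $0$ for Markov equivalent graphs and $2^{-N/2}$ otherwise achieves the factor $2^{N/2}N^3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time graph distance, and in particular no efficiently computable separation strategy, approximates the full metric at a better exponential rate.

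**Theorem 5.3.** *On DAGs, computing $d_{s/c}$ exactly is #P-hard, and computing $d_{s/c}^{\le K}$ exactly is #W[1]-hard with parameter $K$. Both statements refer to Turing reductions.*

| | exact value | achievable | hard to achieve |
|---|---|---|---|
| order $\le K$, DAGs or MAGs | #W[1]-hard | relative error $\varepsilon$ in time $2^{O(K\log K)}N^{O(1)}\varepsilon^{-2}$ | factor 2 in time $2^{o(K)}N^{O(1)}$ (Gap-ETH) |
| full metric, DAGs | #P-hard | factor $2^{N/2}N^3$ in polynomial time | factor $2^{cN}$ (NP-hard) |
| full metric, MAGs | #P-hard | factor $2^{N/2}N^3$ in polynomial time | factor $2^{(1/2-\varepsilon)N}$ (NP-hard) |

*Table 1: The complexity of the s/c-metric.*

## 6 CONCLUSION

At bounded order, the s/c-metric is governed by the cuts of the pairs that the ancestor-SD penalizes, and it can be estimated without enumerating conditioning sets. The full metric has no useful polynomial-time relative approximation in the worst case, unless $\mathrm P=\mathrm{NP}$.

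Two quantitative questions remain open: whether the logarithm in $2^{O(K\log K)}$ can be removed, and what the best constant in Theorem 5.1 is. We have not implemented the approximation scheme. Its analysis uses $N^4$ samples times a function of $K$ and $\varepsilon$, so practical use on large graphs would need further work.

---

# Supplementary Materials

## A RELATED WORK

The closest earlier results decide whether two graphs disagree at all. Kočka et al. (2001) show that parent separators decide inclusion between DAG models. For MAGs, the pairwise Markov property of Sadeghi and Lauritzen (2014) implies that a distinguishing set exists exactly when a critical pair does. Kocaoglu (2023) characterizes when two DAGs agree up to order $K$. Theorem 4.1 locates all minimal distinguishing sets, which makes counting possible. Van der Zander et al. (2019) give algorithms to find and enumerate separators. Harviainen et al. (2026) use the number of differing statements as a distance when learning from an unreliable oracle.

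Our estimator is an instance of the coverage method of Karp et al. (1989). The decomposition along nested minimum cuts in Lemma 4.3 comes from the treewidth reduction of Marx et al. (2013). We apply it directly and charge each branching step to a decrease in cut size, which gives the explicit dependence on $K$. Bergé et al. (2019) count minimum cuts in fixed-parameter time, whereas we also need cuts above the minimum size.

Replacing vertices by groups to turn optimization into approximate counting is a standard device; see Dyer et al. (2004). Curticapean et al. (2019) find a similar contrast between exact and approximate parameterized counting for independent sets in bipartite graphs.

## B PROOFS

### B.1 Distinguishing sets

The next lemma records three known properties: singleton transitivity and forms of upward and downward stability (Sadeghi, 2017).

**Lemma B.1.** *Let $X,Y\notin T$ be distinct nodes of a MAG, and let $D=\mathrm{an}(X,Y)$.*

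1. *If $v\notin T\cup\{X,Y\}$ is connected given $T$ to both $X$ and $Y$, then $T$ and $T\cup\{v\}$ do not both separate $(X,Y)$.*
2. *If $T$ separates $(X,Y)$ and $v\in D\setminus\{X,Y\}$, then so does $T\cup\{v\}$.*
3. *If $T$ separates $(X,Y)$ and $T\not\subseteq D$, then so does $T\setminus\{v\}$ for some $v\in T\setminus D$.*

*Proof.* For 1, concatenate $T$-open walks from $X$ to $v$ and from $v$ to $Y$, each containing $v$ once. The result is open given $T\cup\{v\}$ if $v$ is a collider on it, and given $T$ otherwise.

For 2, adding $v$ does not change the graph in (M).

For 3, choose $v\in T\setminus D$ with no proper descendant in $T\setminus D$. Then $v\notin\mathrm{an}(X,Y,T\setminus\{v\})$. A path in the moralized graph of that set which avoids $T\setminus\{v\}$ therefore avoids $T$. By (M), no such path joins $X$ and $Y$. ∎

*Proof of Theorem 4.1.* **Part 1.** Let $\{X,Y\}$ be $\mathcal H$-critical, let $D=\mathrm{an}_{\mathcal H}(X,Y)$, and let $T$ be a cut. Take a shortest $(D\setminus\{X,Y\})$-open walk $\pi$ from $X$ to $Y$ in $\mathcal G$. It contains $X$ and $Y$ only as endpoints, so an interior node is a collider exactly when it lies in $D$.

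List in order the occurrences on $\pi$ of nodes of $D\setminus T$, as $X=u_0,\dots,u_r=Y$. The nodes $X$ and $Y$ lie in different components of $\mathcal H^m_D-T$. Hence so do $u_i$ and $u_{i+1}$ for some $i$. Since $\mathrm{an}_{\mathcal H}(u_i,u_{i+1},T)\subseteq D$, criterion (M) gives $u_i\bowtie_{\mathcal H}u_{i+1}\mid T$.

Every node strictly between these two occurrences is either a collider in $T$ or a non-collider outside $D$. That part of $\pi$ is thus $T$-open in $\mathcal G$, and $T$ is distinguishing.

**Part 2.** By symmetry, suppose that $S$ separates some pair in $\mathcal H$ but not in $\mathcal G$. Consider all tuples $(X,Y,T,\pi)$ such that $T\subseteq S$, $X\bowtie_{\mathcal H}Y\mid T$, and $\pi$ is a $T$-open walk from $X$ to $Y$ in $\mathcal G$. Here $X$ and $Y$ may belong to $S\setminus T$. Choose a tuple with $\pi$ shortest and, subject to that, $T$ smallest. Then $X$ and $Y$ do not occur in the interior of $\pi$. We claim:

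> (∗) For every interior node $v$ of $\pi$, the sets $T\setminus\{v\}$ and $T\cup\{v\}$ do not both separate $(X,Y)$ in $\mathcal H$.

Indeed, the part of $\pi$ from $X$ to the first occurrence of $v$ is $(T\setminus\{v\})$-open and shorter than $\pi$. By our choice, $X$ and $v$ are connected in $\mathcal H$ given $T\setminus\{v\}$. The last occurrence of $v$ gives the same conclusion for $v$ and $Y$. Now (∗) follows from Lemma B.1(1).

Put $D=\mathrm{an}_{\mathcal H}(X,Y)$. If $T\not\subseteq D$, Lemma B.1(3) gives a smaller separator $T\setminus\{v\}$. By (∗), $v$ is not on $\pi$. Then $\pi$ is $(T\setminus\{v\})$-open, contradicting the choice of $T$. Hence $T\subseteq D$, and all colliders of $\pi$ lie in $D$.

If an interior non-collider $v$ were in $D$, both $T$ and $T\cup\{v\}$ would be separators by Lemma B.1(2), contradicting (∗). So $\pi$ is open given $D\setminus\{X,Y\}$. This set separates $(X,Y)$ in $\mathcal H$, again by Lemma B.1(2). Therefore $\{X,Y\}$ is critical, and $T\subseteq S$ is one of its cuts. ∎

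*Proof of Corollary 4.2.* For $t\le k\le N-2$ we have

$$
\frac{\binom{N-t}{k-t}}{\binom Nk}=\frac{\binom kt}{\binom Nt}\le2^kw_t,
\qquad
w_k\binom Nk=\frac{N(N-1)}{(N-k)(N-k-1)}\le\binom{k+2}2 .
$$

Multiplying these bounds and summing over $k$ gives, for every $T$ with $|T|\le K$,

$$
\sum_{S\supseteq T,\ |S|\le K}w_{|S|}\le\theta_K\,w_{|T|}. \tag{1}
$$

The upper bound on $Z_K$ follows from (1), Theorem 4.1(2) and $g\le N^2$. The lower bound follows from Theorem 4.1(1), since a set is a cut of at most $N^2$ critical pairs. The last assertion follows from Theorem 4.1 and one maximum flow computation per critical pair. ∎

### B.2 Lower bounds

Given nodes $X$ and $Y$, a *mediator* is a node $m$ whose only edges are $X\to m\to Y$.

**Lemma B.2.** *Let $X,Y$ be non-adjacent in $\mathcal H$. Suppose that no edge has an arrowhead at $X$, and that every edge with an arrowhead at $Y$ comes from a mediator. Let $\mathcal G$ be $\mathcal H$ with $X\to Y$ added. Then the distinguishing sets are exactly the separators of $(X,Y)$ in $\mathcal H$. In particular, if $\sigma$ is the sum of $w_{|S|}$ over these separators, then*

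$$
\sigma/N^3\le d_{s/c}(\mathcal G,\mathcal H)\le\sigma .
$$

*Proof.* Every separator of $(X,Y)$ in $\mathcal H$ is distinguishing. Conversely, let $S$ be distinguishing. Since $\mathcal H$ is a subgraph of $\mathcal G$, some $S$-open walk $\pi$ in $\mathcal G$ joins two nodes that $S$ separates in $\mathcal H$. It uses the new edge. As $X$ is never a collider, $X\notin S$.

If a mediator $m$ were outside $S$, replacing each use of the new edge by $X\to m\to Y$ would give an $S$-open walk in $\mathcal H$. So $S$ contains every mediator, and no $S$-open walk uses an edge $m\to Y$.

If $Y$ were in $S$, every occurrence of $Y$ on $\pi$ would have the form $X\to Y\leftarrow X$. Contracting these to $X$ would again give an $S$-open walk in $\mathcal H$. So $Y\notin S$.

Finally, an $S$-open walk from $X$ to $Y$ in $\mathcal H$ would have tails at both ends, so it could replace each use of the new edge. Hence there is none, and $S$ separates $(X,Y)$. The inequalities follow from $1\le g(S)\le\binom N2$. ∎

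*Proof of Theorem 5.1.* There are constants $\Delta$ and $\gamma>0$ for which the following problem is NP-hard (Arora et al., 1998; Papadimitriou and Yannakakis, 1991). Given $t$ and a graph $\Gamma$ with $n$ vertices, maximum degree at most $\Delta$ and independence number $\alpha$, distinguish $\alpha\ge t$ from $\alpha\le t-\gamma n$. The reduction from gap 3-SAT has linear size, so for suitable $\gamma$ the problem needs time $2^{\Omega(n)}$ under Gap-ETH.

Orient the edge set $E$ of $\Gamma$ arbitrarily and put $M=\lceil8/\gamma\rceil$. The DAG $\mathcal H$ has nodes $X,Y$ and the following *core*:

- for each vertex $v$, nodes $a_v,b_v$ with $X\to a_v$ and $Y\to b_v$, and a set $R_v$ of $M$ common children of $a_v$ and $b_v$;
- for each edge $(u,v)$, a set $J_{uv}$ of $M$ common parents of $a_u$ and $b_v$.

The core has $n_0=O(n)$ nodes. Add $L=\lceil n_0^2/n\rceil$ mediators and $L$ common children of $X$ and $Y$. Then $N=O(n)$ and Lemma B.2 applies. A separator of $(X,Y)$ contains all mediators and none of these common children. We claim that the number $\nu$ of separators satisfies

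$$
2^{M(\alpha+|E|)}\le\nu\le2^{3n+M(\alpha+|E|)}. \tag{2}
$$

For the lower bound, fix a maximum independent set $I$. Let $S$ consist of the mediators, the nodes $a_v,b_v$ for $v\in I$, and any subset of $\bigcup_{v\in I}R_v\cup\bigcup_{(u,v)\in E}J_{uv}$. The nodes of $\mathrm{an}(X,Y,S)$ outside $S$ are $X$, $Y$ and some members of the sets $J_{uv}$. Two of them are adjacent in the moralized graph only if they share a child $a_v$ or $b_v$ with $v\in I$. The parents of the former children lie in $\{X\}\cup\bigcup_{u\in I}J_{uv}$, and those of the latter in $\{Y\}\cup\bigcup_{v\in I}J_{uv}$. These two sets are disjoint because $I$ is independent. So $S$ is a separator by (M).

For the upper bound, let $S$ be a separator and put $I=\{v:R_v\cap S\ne\emptyset\}$. If an edge $(u,v)$ has both ends in $I$, then $J_{uv}\subseteq S$, since otherwise some path $X\to a_u\leftarrow j\to b_v\leftarrow Y$ is open. Write $e(I)$ for the number of such edges. At most $2^{2n+M(|I|+|E|-e(I))}$ separators give the same $I$. Since $|I|-e(I)\le\alpha$, summing over $I$ proves (2).

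Every separator has size $k\in[L,L+n_0]$, and $N-2=2L+n_0$. On this range,

$$
w_L\ge w_k\ge w_L(1+n_0/L)^{-n_0}\ge2^{-2n}w_L .
$$

With $\beta=2^{M|E|}w_L$, Lemma B.2 and (2) give

$$
\beta\,2^{M\alpha-2n}N^{-3}\le d_{s/c}\le\beta\,2^{M\alpha+3n}.
$$

So $d_{s/c}\ge\beta\,2^{Mt-2n}N^{-3}$ in the first case and $d_{s/c}\le\beta\,2^{Mt-5n}$ in the second. For large $n$, an approximation within $2^n$ distinguishes them. Both claims follow from $N=O(n)$. ∎

*Proof of Theorem 5.2.* We use the gap established by Dinur et al. (2005). For every $\eta>0$ there is $r\ge3$ for which the following is NP-hard. Given an $r$-uniform hypergraph on $\{1,\dots,n\}$ with non-negative rational vertex weights $p_i$ summing to $1$, distinguish whether some vertex cover has weight at most $\eta$ or every vertex cover has weight at least $1-\eta$.

Let $E$ be the set of hyperedges and put $L=\lceil(n+r|E|)/\eta\rceil$. The graph $\mathcal H$ has nodes $X,Y$, together with $L$ mediators and a set $R_i$ of $\lceil p_iL\rceil$ nodes for each $i$. For each hyperedge $e=\{i_1,\dots,i_r\}$, add a path

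$$
X\to u_{e,i_1}\leftrightarrow\cdots\leftrightarrow u_{e,i_r}\leftarrow Y, \tag{3}
$$

and make each $u_{e,i}$ a parent of every node in $R_i$. Obtain $\mathcal G$ by adding $X\to Y$.

Both graphs are ancestral. Consider a path whose interior is non-empty and consists of colliders. Its interior is a single node of some $R_i$, or $Y$, or a part of (3). In the second case its endpoints are parents of $Y$, and in the third they lie on (3). In no case is an interior node an ancestor of an endpoint. By (M), every non-adjacent pair is therefore separated by its other ancestors, so both graphs are MAGs.

Lemma B.2 applies. Put $N'=N-2$, so that $2L\le N'\le(2+\eta)L$. Let $h$ be the binary entropy function and assume $\eta<1/2$.

Suppose $Q$ is a cover of weight at most $\eta$. Let $S$ contain all nodes except $X$, $Y$, and the sets $R_i$ and nodes $u_{e,i}$ with $i\in Q$. Then $S\cup\{X,Y\}$ contains all its ancestors. The only paths from $X$ to $Y$ whose interior consists of colliders are the paths (3), and each leaves this set. So $S$ is a separator by (M). Besides $X$ and $Y$ it omits at most $2\eta L\le\eta N'$ nodes. Hence

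$$
\sigma\ge2^{-h(\eta)N'}.
$$

Suppose instead that every cover has weight at least $1-\eta$, and let $S$ be any separator. It contains all mediators. The set $Q=\{i:R_i\cap S=\emptyset\}$ is a cover, since otherwise some path (3) is open. Given $Q$, the remaining members of $S$ lie in a fixed set of at most $2\eta L$ nodes. There are thus at most $2^{n+2\eta L}\le2^{2\eta N'}$ separators, and each has $|S|/N'\in[1/2-\eta,1/2+\eta]$. The bound $\binom{N'}k\ge2^{h(k/N')N'}/(N'+1)$ gives

$$
\sigma\le(N'+1)\,2^{-(h(1/2-\eta)-2\eta)N'}.
$$

As $\eta\to0$, we have $h(\eta)\to0$ and $h(1/2-\eta)-2\eta\to1$. Lemma B.2 therefore yields the stated gap for small $\eta$ and large instances. Applying it with $\varepsilon/2$ gives the approximation claim. ∎

*Proof of Theorem 5.3.* Take a bipartite graph with sides $A,C$ and $n$ vertices. Let $\mathcal H$ have the edges $X\to a$ for $a\in A$, $Y\to c$ for $c\in C$, and $a\to c$ for each edge $ac$. Obtain $\mathcal G$ by adding $X\to Y$. Every path from $X$ to $Y$ in $\mathcal H$ begins with $X\to a\to c$, where $c$ is a childless collider. Hence $S$ separates $(X,Y)$ exactly when $(A\setminus S)\cup(C\cap S)$ is independent. Counting independent sets in bipartite graphs is #P-hard (Provan and Ball, 1983).

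To isolate the pair $(X,Y)$, we attach to both graphs a leaf $X\to X'$, a leaf $Y\to Y'$, both or neither. We index these four versions by $10$, $01$, $11$ and $00$. Neither $X$ nor $Y$ can be a collider on a path, so conditioning on a leaf changes no statement about other nodes. The graphs disagree on $(X',Y',S)$ exactly when $S$ avoids $X,Y$ and separates them in $\mathcal H$.

**The full metric.** We have $\int_0^1p^k(1-p)^{N-2-k}\,dp=w_k/(N-1)$. Thus $\Theta=\binom N2d_{s/c}$ is a sum over pairs of the probability of disagreement, where $p$ is uniform on $[0,1]$ and, given $p$, every other node enters $S$ independently with probability $p$. All pairs except $(X',Y')$ cancel in the combination

$$
\Theta_{11}-\Theta_{10}-\Theta_{01}+\Theta_{00}=\int_0^1(1-p)^2s(p)\,dp,
$$

where $s(p)$ is the probability of separating $(X,Y)$ in $\mathcal H$.

Adding $j$ common children of $X$ and $Y$ multiplies $s(p)$ by $(1-p)^j$. The integrals for $j=0,\dots,n$ determine the polynomial $s$, which has degree at most $n$, because the Gram matrix $(1/(i+j+3))_{i,j=0}^n$ is invertible. The number of independent sets is $2^ns(1/2)$.

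**The truncated metric.** Let $P(x)=\sum_Sg(S)x^{|S|}$, and let $F(x)$ be the sum of $x^{|S|}$ over the separators of $(X,Y)$ in $\mathcal H$. The same cancellation gives

$$
F=P_{11}-(1+x)(P_{10}+P_{01})+(1+x)^2P_{00}.
$$

The truncated metrics of orders $0,\dots,K$ therefore determine $F$ modulo $x^{K+1}$.

We use this to count $r$-cliques in a graph $\Gamma$, which is #W[1]-hard (Flum and Grohe, 2004). Put $K=r+\binom r2$. Let $A$ be the vertex set of $\Gamma$. Let $C$ contain $y$ copies of each edge, each joined to its two ends. With $e(Q)$ the number of edges inside $Q$,

$$
F(x)=\sum_{Q\subseteq A}x^{|Q|}(1+x)^{y\,e(Q)}.
$$

Modulo $x^{K+1}$, this is a polynomial in $y$ of degree at most $K$, which we interpolate from $y=0,\dots,K$. Its coefficient of $y^j$ is

$$
\frac{(\ln(1+x))^j}{j!}\sum_Qx^{|Q|}e(Q)^j .
$$

Since $\ln(1+x)=x+O(x^2)$, we recover $\sum_{|Q|=r}e(Q)^j$ for all $j\le\binom r2$. A Vandermonde system then gives the number of $r$-sets $Q$ with $e(Q)=\binom r2$. ∎

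## C ALGORITHMS

### C.1 A circuit for small cuts

*Proof of Lemma 4.3.* Let $\lambda$ be the minimum size of a cut of $U$, with $\lambda=\infty$ if there is none. If $\lambda>k$, set $\Phi_k=0$. If $\lambda=0$, set $\Phi_0=1$ and $\Phi_k=0$ for $k>0$. The three properties hold in these base cases. Assume now $1\le\lambda\le k$.

**Decomposition.** We partition the nodes into sets

$$
A=C_0,\ W_0,\ C_1,\ W_1,\ \dots,\ C_q,\ W_q,\ C_{q+1}=B
$$

so that every edge lies within some *slab* $C_i\cup W_i\cup C_{i+1}$. Start with a single slab. While some slab has a set $C\subseteq W_i$ of size $\lambda$ that separates $C_i$ from $C_{i+1}$ within the slab, split it at $C$. The nodes of $W_i\setminus C$ that are reachable from $C_i$ in the slab without meeting $C$ go to the left part, and the others go to the right part. Maximum flow computations do this in polynomial time.

A cut of a slab is also a cut of $U$. So at the end $q\ge1$, and separating $C_i$ from $C_{i+1}$ within their slab takes more than $\lambda$ nodes of $W_i$, if it is possible at all. We call the members of the sets $C_i$ *boundary nodes*.

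By Menger's theorem there are $\lambda$ paths from $A$ to $B$ with disjoint interiors in $W$, which we call *flow paths*. Each of $C_1,\dots,C_q$ is a cut of size $\lambda$, so it consists of exactly one node from each flow path. Each flow path therefore passes through the sets of the partition in the order displayed.

**Recursion.** A *labelling* $\ell$ assigns $\mathsf a$, $\mathsf b$ or $*$ to each boundary node, with $\mathsf a$ on $A$ and $\mathsf b$ on $B$. Let $U_i(\ell)$ be the cut instance induced on slab $i$ after deleting the nodes labelled $*$. Its terminal sets are the nodes labelled $\mathsf a$ and those labelled $\mathsf b$, and its free set is $W_i$. Put

$$
\delta_i(\ell)=|\{v\in C_i:\ell(v)\ne\mathsf a\}|+|\{v\in C_{i+1}:\ell(v)\ne\mathsf b\}|.
$$

Define

$$
\Phi_k(U)=\sum_{\ell,k_0,\dots,k_q}\ \prod_{\ell(v)=*}x_v\ \prod_{i=0}^q\Phi_{k_i}(U_i(\ell)), \tag{4}
$$

where the sum is restricted by

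$$
|\ell^{-1}(*)|+\sum_ik_i=k,\qquad k_i+\delta_i(\ell)\le k\quad\text{for all }i.
$$

The factors in a term use disjoint variables, so $\Phi_k$ is multilinear and homogeneous of degree $k$. We verify the three properties by induction on $|W|$.

**Property 1.** Suppose that the term of $\ell$ contains the monomial of $T$. By induction, $T\cap W_i$ is a cut of $U_i(\ell)$ for every $i$. On a path that avoids $T$, two successive boundary nodes are joined within one slab, so they have the same label. Hence

> (†) all boundary nodes on a path that avoids $T$ have the same label.

In particular, no such path joins $A$ to $B$.

**Property 2.** Let $T$ be a minimal cut of size $k$. Label a boundary node $*$ if it is in $T$, $\mathsf a$ if it is reachable from $A$ in $U-T$, and $\mathsf b$ otherwise. Put $T_i=T\cap W_i$ and $k_i=|T_i|$. Then $T_i$ is a cut of $U_i(\ell)$.

It is also minimal. For $v\in T_i$, some path from $A$ to $B$ meets $T$ only in $v$. On that path, the last boundary node before $v$ has label $\mathsf a$ and the first one after $v$ has label $\mathsf b$. The part between them lies in $U_i(\ell)$ and avoids $T_i\setminus\{v\}$.

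If $v\in C_i$ has a label other than $\mathsf a$, its flow path meets $T$ at or before $v$. If $v\in C_{i+1}$ has a label other than $\mathsf b$, its flow path meets $T$ at or after $v$. The nodes of $T$ obtained in this way are distinct and lie outside $W_i$. So $\delta_i(\ell)\le k-k_i$. The term therefore occurs in (4), and by induction it contains the monomial of $T$.

**Property 3.** The set $T$ determines the nodes labelled $*$ and all $k_i$. Choose $j$ with $k_j$ largest. Deleting $T$ breaks the flow paths into segments. By (†), any labelling that contributes to $c(T)$ is constant on each segment.

The label is forced on a segment that contains a terminal. Any other segment lies between two nodes of $T$. If it contains a boundary node, those two nodes are not both in $W_j$. There are thus at most $2(k-k_j)$ segments whose label can vary, and

$$
c(T)\le4^{k-k_j}\prod_ik_i^{2k_i}.
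$$

Let $k\ge2$. For $i\ne j$ we have $k_i\le k/2$, so $4^{k_i}k_i^{2k_i}\le k^{2k_i}$. Each node labelled $*$ accounts for one remaining factor $4\le k^2$. Hence $c(T)\le k^{2k}$. If $k=1$, no segment lies between two nodes of $T$, so at most one labelling contributes and $c(T)\le1$.

**Running time.** We compute (4) by dynamic programming from left to right. The state consists of the labels on the current $C_i$ and the degree used so far. Apart from recursive calls, this takes $2^{O(K)}N^{O(1)}$ time and gates.

A recursive call is specified by a slab, the labels on its boundary and a degree $k-r$. For a fixed slab and $r$, the condition $\delta_i\le r$ allows at most $(4K+1)^r$ calls, since each deviation chooses one of at most $2K$ nodes and one of two labels. For $r=0$ there is one call, and its minimum cut size exceeds $\lambda$. A chain of calls of the same degree $k$ therefore has length at most $k+1$.

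Fix a node $v$. In each call it belongs to at most one $W_i$. Let $f(k)$ be the largest possible number of calls in which $v$ is free, among a call of degree $k$ and its descendants. Then $f(0)\le1$ and

$$
f(k)\le(k+1)\Big(1+\sum_{r=1}^k(4K+1)^rf(k-r)\Big).
$$

Induction gives $f(k)\le\big((K+1)^2(4K+1)\big)^k$. Every call that is not a base case has a free node, so there are at most $2^{O(K\log K)}N$ such calls. Each makes at most $2^{O(K)}N$ base-case calls. This proves the time bound. ∎

### C.2 The estimator

**Algorithm 1.** Input: $\mathcal G,\mathcal H,K,\varepsilon$.

1. List the critical pairs. For each pair $\{X,Y\}$, apply Lemma 4.3 to the moralized graph of its ancestors, with terminals $\{X\},\{Y\}$ and degrees $t=0,\dots,K$. Let $\Psi_t$ be the sum of the degree-$t$ polynomials over all critical pairs, and write $\psi(T)$ for its coefficients.
2. Compute
$$
\Lambda=\sum_{0\le t\le k\le K}\Psi_t(1,\dots,1)\binom{N-t}{k-t}w_k .
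$$
If $\Lambda=0$, return $0$.
3. Repeat independently $\lceil8\theta_KK^{2K}N^4\varepsilon^{-2}\rceil$ times:
   - draw $(t,k)$ in proportion to its term in $\Lambda$;
   - draw a $t$-set $T$ in proportion to $\psi(T)$;
   - draw a uniform $k$-set $S$ with $T\subseteq S\subseteq\mathcal V$;
   - record $\Xi=\Lambda\,g(S)/\mu(S)$, where $\mu(S)=\sum_{T'\subseteq S}\psi(T')$.
4. Return the mean of the recorded values, divided by $(K+1)\binom N2$.

*Proof of Theorem 4.4.* Every cut contains a minimal cut. Theorem 4.1 and Lemma 4.3 therefore give, for sets of size at most $K$,

$$
g(S)>0\ \Rightarrow\ \mu(S)\ge1,
\qquad
\psi(T)\le N^2K^{2K}\,g(T). \tag{5}
$$

We have $\Lambda=\sum_{|S|\le K}w_{|S|}\mu(S)$. If $\Lambda=0$, then $Z_K=0$ by (5), and the output is exact. Otherwise, step 3 draws $S$ with probability $w_{|S|}\mu(S)/\Lambda$. By (5), every distinguishing set of size at most $K$ has positive probability, so $\mathbb E\,\Xi=Z_K$.

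Inequalities (1) and (5) give

$$
\Lambda\le\theta_K\sum_{|T|\le K}\psi(T)\,w_{|T|}\le\theta_KN^2K^{2K}Z_K .
$$

Since $0\le\Xi\le N^2\Lambda$,

$$
\operatorname{Var}\Xi\le N^2\Lambda\,\mathbb E\,\Xi\le\theta_KK^{2K}N^4Z_K^2 .
$$

By Chebyshev's inequality, the relative error exceeds $\varepsilon$ with probability at most $1/8$.

It remains to bound the cost of one draw. To sample $T$, evaluate all gates of the circuit for $\Psi_t$ at $(1,\dots,1)$ and descend from the output. At an addition, follow one input, chosen in proportion to its value. At a multiplication, follow both inputs. The variables reached form a monomial, drawn in proportion to its coefficient.

The number $\mu(S)$ is the value of $\sum_t\Psi_t$ at the indicator vector of $S$, and $g(S)$ takes $O(N^2)$ separation checks. The gate values have polynomially many bits. The random choices can be made from fair bits by rejection sampling, in expected polynomial time each. Stopping at eight times the resulting bound on the expected running time adds at most $1/8$ to the failure probability. The total time is $2^{O(K\log K)}N^{O(1)}\varepsilon^{-2}$. ∎
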